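# CONCERNING THE POSSIBLE ORDERS OF NEWTON'S METHOD UNDER VERTGEIM-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros has bounded the error of Newton's method using a Hölder and a center-Hölder condition whose exponents may differ. We ask how far such bounds can be improved when the operator is fixed and the right-hand side varies. Consider $C^1$ systems in $\mathbb R^d$ with nonsingular Jacobian and at most $m$ nonlinear equations. A measurable function $\mu$ with values in $[0,1]$ is almost everywhere the exact center exponent of such a system, with Newton's method of exact order $1+\mu$, if and only if $\mu\ge1/m$ almost everywhere. With no condition on the center exponent, exact orders below $(1+1/m)/(1+1/d)$ occur only on a null set. For $m\ge3$, a function with values in $[1+1/(m-1),2]$ is the exact order at every solution of some system if and only if it is of the first Baire class. We also find the best constant in a lower error bound valid for all solutions and starting points. Relative to the $\lambda$-Hölder constant of the derivative, it is $1/\sqrt{2+2\lambda}$ in separable infinite-dimensional Hilbert space and $1/(1+\lambda)$ in $C[0,1]$.

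*Mathematics Subject Classification:* 65H10, 65J15, 49M15, 26A16.

*Keywords:* Newton's method, Hölder and center-Hölder continuity, exact order, majorizing sequence, lower error bounds, Baire class.

## 1. Introduction

This study deals with the speed at which a solution $x^*$ of
$$F(x)=b \tag{1.1}$$
can be approximated. Here $F$ maps an open convex subset $D$ of a real Banach space $X$ into a Banach space $Y$, and $F'$ is continuous.

In applications $F$ usually describes a system and $b$ a load or a measurement. The same operator is then inverted for many values of $b$. An error bound that is attained for one exceptional $b$ says little about this situation.

We consider Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}(F(x_n)-b)\quad(n\ge0). \tag{1.2}$$
Its analysis for a $\lambda$-Hölder continuous derivative goes back to Vertgeim [12]; see [5] for a survey. Argyros [1] added a center-Hölder condition with an exponent of its own, and obtained semilocal and local bounds of order $1+\lambda$.

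The sharpness results that we know concern one solution or one trajectory. Examples are the optimal convergence radius in [7] and the slow Newton sequences in [4]. The largest Taylor remainder is compared with the Hölder constant in [3]. The usual example for the order, $F(x)=x+|x|^{1+\lambda}$ near $0$, is slow only for $b=0$. At the other nearby solutions its center exponent is $1$ and the convergence is quadratic.

Here we regard the order as a function of the solution, and ask which functions occur. The answer depends on the number $m$ of nonlinear equations among the $d$ equations of the system. Exact orders and exponents are defined in Definition 7.

* Exact orders below $(1+1/m)/(1+1/d)$ are confined to a null set (Theorem 8).
* Every measurable function with values in $[1+1/m,2]$ occurs almost everywhere (Theorem 10). Thus $1+1/m$ is the sharp threshold as $d\to\infty$. It is sharp for each $d$ if the order is required to equal one plus the exact center exponent.
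* For $m\ge3$, the functions with values in $[1+1/(m-1),2]$ that occur everywhere are exactly the pointwise limits of continuous functions (Theorem 11).

We also show that a larger center exponent at $x_0$ need not raise the semilocal order for any nearby right-hand side (Theorem 5). Theorem 13 and Example 14 give the best constants. We do not study the convergence regions considered in [1].

Several ideas are borrowed. Summing over separated scales, with coordinates reused cyclically, is Assouad's method [2]. Placing each new oscillation in a moving orthogonal frame is in the spirit of Nash [10]. The closest precedent for Theorem 11 is the construction of functions with prescribed pointwise Hölder exponents [6], [8]. A Hölder exponent requires a lower bound only along some sequence of points, whereas we need the Taylor remainder to be large at all nearby points. The operator in Theorem 13(b) is an integrated form of Kolmogorov's spiral [9].

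## 2. Semilocal lower bounds for method (1.2)

We first recall the result whose limits are in question. Let $U(x,R)$ denote an open ball. Assume that $F'(x_0)$ is invertible and that, on $U(x_0,R)\subseteq D$,
$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\ell_0\|x-x_0\|^{\lambda_0}, \tag{2.1}$$
$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\ell\|x-y\|^{\lambda}, \tag{2.2}$$
with $\ell_0,\ell>0$ and $\lambda_0,\lambda\in(0,1]$. Put $\eta=\|F'(x_0)^{-1}(F(x_0)-b)\|$.

**Theorem 1** ([1, Theorem 8]). *Let*
$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{\ell(t_{n+1}-t_n)^{1+\lambda}}{(1+\lambda)(1-\ell_0t_{n+1}^{\lambda_0})}.$$
*If $\ell_0t_n^{\lambda_0}<1$ for all $n$ and $\lim t_n<R$, then (1.2) converges to a solution of (1.1), and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$.*

The question of finer majorizing sequences is raised in [1]. We ask whether one of higher order can be found by adapting it to $F$ and choosing $b$ favorably.

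Define
$$E_F(x,y)=F(y)-F(x)-F'(x)(y-x).$$
Then (1.2) gives
$$x_{n+1}-x^*=F'(x_n)^{-1}E_F(x_n,x^*),\qquad x_{n+2}-x_{n+1}=-F'(x_{n+1})^{-1}E_F(x_n,x_{n+1}). \tag{2.3}$$
So we need maps whose remainder is bounded below. The next three lemmas provide them, and are used again in Section 3. Norms on $\mathbb R^d$ are Euclidean, $e_1,e_2,\dots$ are the coordinate vectors, and $\nabla^i$ is the $i$th derivative.

Let $r\ge2$ be an integer. Consider scales $1=s_0>s_1>\cdots>0$ with ratios $\sigma_k=s_{k+1}/s_k$, numbers $2\le a_0\le a_1\le\cdots$, and smooth weights $w_k:\mathbb R^d\to(0,\infty)$ with $w_0$ bounded. We call this system *$r$-admissible* if, for all $k$,
$$\|\nabla^i\log w_k\|\le(a_ks_k)^{-i}\quad(i=1,2), \tag{2.4}$$
$$a_{k+1}\sigma_k\le\frac{w_{k+1}}{w_k}\le\frac1{a_k},\qquad \frac{w_{k+r}}{w_k}\le\frac{\sigma_k}{a_k}. \tag{2.5}$$
In particular $\sigma_k\le1/a_0$.

**Lemma 2.** *Fix an $r$-admissible system and $K\ge1$. Let $\Psi_k,\xi_k:\mathbb R^d\to\mathbb R^m$ be smooth, with $\|\xi_k\|=1$ and*
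$$\|\nabla^i\Psi_k\|\le Ks_k^{-i}\ \ (i=0,1,2),\qquad\|\nabla\xi_k\|\le K/s_k, \tag{2.6}$$
$$\langle\xi_k(z),\Psi_j(z)\rangle=0\quad(z\in\mathbb R^d,\ k<j<k+r). \tag{2.7}$$
*Then $G=\sum_ks_kw_k\Psi_k$ is $C^1$ and $G'$ is bounded.*

*Let $v=y-x$ satisfy $s_{k+1}\le\|v\|\le s_k$, and let $\Delta$ denote either $\|E_G(x,y)\|/\|v\|$ or $\|G'(y)-G'(x)\|$. Then*
$$\Delta\le12K\Big(w_k(y)\frac{\|v\|}{s_k}+\max_{[x,y]}w_{k+1}\Big)\le24Kw_k(y). \tag{2.8}$$
*Moreover, if $\delta\ge720K^2/a_k$ and*
$$\langle\xi_k(x),\Psi_k''(z)(v,v)\rangle\ge\delta\|v\|^2/s_k^2\quad\text{for all }z\in[x,y], \tag{2.9}$$
*then*
$$\Delta\ge\delta\sigma_kw_k(y)/8. \tag{2.10}$$

*Proof.* Put $G_j=s_jw_j\Psi_j$. By (2.4), $\|\nabla w_j\|\le w_j/(a_js_j)$ and $\|\nabla^2w_j\|\le2w_j/(a_js_j)^2$. Hence
$$\|\nabla^iG_j\|\le3Kw_js_j^{1-i}\ \ (i=0,1,2),\qquad\|G_k''-s_kw_k\Psi_k''\|\le\frac{3Kw_k}{a_ks_k}. \tag{2.11}$$
Summing geometric series, we get from (2.5) the pointwise bounds
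$$\sum_{j<k}\frac{w_j}{s_j}\le\frac{2w_k}{a_ks_k},\qquad\sum_{j>k}w_j\le2w_{k+1}\le\frac{2w_k}{a_k},\qquad\sum_{j\ge k+r}w_j\le\frac{2\sigma_kw_k}{a_k}. \tag{2.12}$$
Since $w_j\le2^{-j}w_0$, the series for $G$ and $G'$ converge uniformly and are bounded.

By (2.4), $w_k(y)/2\le w_k\le2w_k(y)$ on $[x,y]$. For $z\in[x,y]$, estimate $G'(z)-G'(x)$ by the second derivatives of $G_j$ for $j\le k$ and by the first derivatives for $j>k$. The result is at most the middle term of (2.8). This proves (2.8) for both meanings of $\Delta$.

For the lower bound put
$$Q=w_k(y)\|v\|^2/s_k,\qquad z=x+tv,\qquad\gamma_j(t)=\langle\xi_k(x),G_j(z)\rangle\quad(0\le t\le1).$$
By (2.9), (2.11) and (2.12),
$$\sum_{j\le k}\gamma_j''(t)\ge\Big(\frac\delta2-\frac{18K}{a_k}\Big)Q.$$
For $k<j<k+r$, (2.7) gives $\gamma_j(t)=\langle\xi_k(x)-\xi_k(z),G_j(z)\rangle$. Differentiating and using $s_j\le\|v\|$, we obtain
$$\sum_{k<j<k+r}|\gamma_j'(t)|\le\frac{K\|v\|}{s_k}\sum_{j>k}3Kw_j(z)(s_j+\|v\|)\le\frac{24K^2}{a_k}Q.$$
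Finally, since $\sigma_k\le\|v\|/s_k$,
$$\sum_{j\ge k+r}|\gamma_j'(t)|\le3K\|v\|\frac{2\sigma_kw_k(z)}{a_k}\le\frac{12K}{a_k}Q.$$
Together these estimates give
$$\langle\xi_k(x),(G'(x+tv)-G'(x))v\rangle\ge\Big(\frac{\delta t}2-\frac{90K^2}{a_k}\Big)Q\ge\delta\Big(\frac t2-\frac18\Big)Q.$$
Integrating over $t$, or setting $t=1$, we get $\|v\|\Delta\ge\delta Q/8$ in both cases. This implies (2.10). □

No periodic function has a positive definite Hessian everywhere. However, two periodic functions suffice in every dimension if we may combine their Hessians with a variable coefficient.

**Lemma 3.** *For every $d\ge1$ there are real trigonometric polynomials $f,g,q$ on $\mathbb R^d$, $2\pi$-periodic in each variable, such that $f''(x)+q(x)g''(x)$ is positive definite for all $x$.*

*Proof.* For $d=1$ take
$$f_1(t)=-\tfrac14\cos2t,\qquad g_1(t)=-\sin t,\qquad q_1(t)=2\sin t.$$
Then $f_1''+q_1g_1''=1$.

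Suppose $f,g,q$ are given on $\mathbb R^d$. By periodicity $f''+qg''\ge cI$ with $c>0$. Fix $\delta>0$ with $\delta\max|q|\le1/2$, and define on $\mathbb R^d\times\mathbb R$
$$\tilde f=f_1(t)+\varepsilon\big(\delta f(x)-q_1(t)g(x)\big),\qquad\tilde g=g_1(t)+\varepsilon g(x),\qquad\tilde q=q_1(t)+\delta q(x).$$
Then
$$\tilde f''+\tilde q\,\tilde g''=\begin{pmatrix}\varepsilon\delta(f''+qg'')&-2\varepsilon\cos t\,\nabla g\\-2\varepsilon\cos t\,\nabla g^T&1+(\delta q+2\varepsilon g)\sin t\end{pmatrix}.$$
For small $\varepsilon>0$ the last entry is at least $1/4$. Its Schur complement is at least $(\varepsilon\delta c-O(\varepsilon^2))I$, uniformly in $(x,t)$. So the matrix is positive definite for small $\varepsilon$. □

**Lemma 4.** *Let $m\ge3$. There is $K=K(d,m)\ge1$ with the following property. For every $(m-1)$-admissible system with $a_0\ge720K^2$, there are $\Psi_k,\xi_k$ satisfying (2.6) and (2.7), for which (2.9) holds with $\delta=1$ whenever $\|y-x\|\le s_k$.*

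*Proof.* With $f,g,q$ from Lemma 3, define maps into $\mathbb R^m$ by
$$\Phi=fe_1+ge_2,\qquad\nu=\frac{e_1+qe_2}{\sqrt{1+q^2}},\qquad\nu^\perp=\frac{e_2-qe_1}{\sqrt{1+q^2}}.$$
By uniform continuity, we may dilate the variable and multiply $\Phi$ by a constant so that
$$\langle\nu(x),\Phi''(z)(v,v)\rangle\ge2\|v\|^2\quad\text{whenever }\|z-x\|\le1. \tag{2.13}$$
Let $\Theta$ be the orthogonal matrix with columns $\nu^\perp,e_3,\dots,e_m,\nu$. Let $L\ge1$ bound $\Phi$, $\Theta$ and their first two derivatives, and put $K=4L$. Define
$$O_0=I,\qquad O_{k+1}(x)=O_k(x)\Theta(x/s_k),$$
$$\Psi_k(x)=O_k(x)\Phi(x/s_k),\qquad\xi_k(x)=O_k(x)\nu(x/s_k).$$

We have $\xi_k=O_{k+1}e_m$, and $O_{j+1}e_i=O_je_{i+1}$ for $2\le i\le m-1$. Hence $\xi_k=O_{k+j}e_{m+1-j}$ for $1\le j\le m-2$. Here $m+1-j\ge3$, while $\Psi_{k+j}$ is a combination of $O_{k+j}e_1$ and $O_{k+j}e_2$. This proves (2.7) with $r=m-1$.

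The factors of $O_k$ are orthogonal, so the product rule gives
$$\|\nabla^iO_k\|\le\Big(L\sum_{j<k}s_j^{-1}\Big)^i\le\Big(\frac{2L}{a_0s_k}\Big)^i\quad(i=1,2).$$
This yields (2.6). For $\|z-x\|\le s_k$ it also yields
$$\|s_k^2\Psi_k''(z)-O_k(x)\Phi''(z/s_k)\|\le8L^2/a_0\le1.$$
Now (2.9) with $\delta=1$ follows from (2.13). □

For $m\le d$, identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$. Given a $C^1$ map $G:\mathbb R^d\to\mathbb R^m$ with bounded derivative, we put
$$F(x)=x+\varepsilon G(x),\qquad\varepsilon>0,\quad\varepsilon\sup\|G'\|\le1/7. \tag{2.14}$$
Then $F$ is a diffeomorphism of $\mathbb R^d$ whose last $d-m$ components are linear, and
$$\tfrac78\|v\|\le\|F'(x)^{-1}v\|\le\tfrac76\|v\|,\qquad E_F=\varepsilon E_G,\qquad\|E_F(x,y)\|\le\tfrac27\|y-x\|. \tag{2.15}$$
By (2.3), for all $b$ and $x_0$, each iteration of (1.2) reduces both the error and the step by a factor of at least $3$.

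**Theorem 5.** *Assume $0<\lambda\le\lambda_0<1$, $\ell_0,\ell>0$ and $d\ge m>1+1/\lambda$. Then there are an operator (2.14) satisfying (2.1) and (2.2) on $\mathbb R^d$ with $x_0=0$, and constants $c,C>0$, such that for every $b$ with $0<\eta\le1$ and all $n\ge0$,*
$$c\,\eta^{\lambda_0-\lambda}\|x_{n+1}-x_n\|^{1+\lambda}\le\|x_{n+2}-x_{n+1}\|\le C\,\eta^{\lambda_0-\lambda}\|x_{n+1}-x_n\|^{1+\lambda}. \tag{2.16}$$

*Proof.* Let $r=m-1$ and $a_k=a=720K^2$, with $K$ from Lemma 4. Choose $\sigma\in(0,1)$ so that $\sigma^\lambda$, $\sigma^{1-\lambda_0}$ and $\sigma^{r\lambda-1}$ are all at most $1/a$. Put
$$s_k=\sigma^k,\qquad\tau(x)=\frac{\|x\|^2}{1+\|x\|^2},\qquad w_k=s_k^\lambda\,(\tau+4a^2s_k^2)^{(\lambda_0-\lambda)/2}.$$
The bounds $\|\nabla\tau\|\le2\sqrt\tau$ and $\|\nabla^2\tau\|\le2$ give (2.4). The bounds $\sigma^{\lambda_0}\le w_{k+1}/w_k\le\sigma^\lambda$ give (2.5).

By Lemmas 2 and 4, for $0<\|y-x\|\le1$ both quantities $\Delta$ lie between two positive constant multiples of
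$$\|y-x\|^\lambda\big(\min\{1,\|y\|\}+\|y-x\|\big)^{\lambda_0-\lambda}. \tag{2.17}$$
Since $G'$ is also bounded, (2.2) holds for small $\varepsilon$. So does (2.1), as we see by taking $y=0$.

The first step has length $\eta$, and each later step is at most a third of its predecessor. Hence $\eta/2\le\|x_{n+1}\|\le3\eta/2$. For $(x,y)=(x_n,x_{n+1})$ the bracket in (2.17) therefore lies in $[\eta/2,5\eta/2]$. Now (2.16) follows from (2.3) and (2.15). □

**Remark 6.** For this operator and any such $b$, induction in (2.16) shows that every majorizing sequence satisfies
$$t_{n+1}-t_n\ge\eta\,(c\,\eta^{\lambda_0})^{((1+\lambda)^n-1)/\lambda}.$$
The center exponent changes the base of this expression, but the order remains $1+\lambda$.

## 3. Local analysis of the exact order of method (1.2)

Suppose $F'$ is invertible on $D$. The Newton step from $x$ for the right-hand side $b=F(x^*)$ is
$$N(x,x^*)=x-F'(x)^{-1}(F(x)-F(x^*))=x^*+F'(x)^{-1}E_F(x,x^*).$$
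Under the conditions
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le\bar\ell\|x-y\|^\lambda, \tag{3.1}$$
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\bar\ell_0\|x-x^*\|^{\mu_0}, \tag{3.2}$$
it is shown in [1, Theorem 12] that, for $x$ near $x^*$,
$$\|N(x,x^*)-x^*\|\le\frac{\bar\ell\,\|x-x^*\|^{1+\lambda}}{(1+\lambda)(1-\bar\ell_0\|x-x^*\|^{\mu_0})}. \tag{3.3}$$
It is classical that (3.2) alone gives order at least $1+\mu_0$ [11, §10.2]. We examine first the order in (3.3), and then the constant.

**Definition 7.** Newton's method has *exact order* $p\in\mathbb R$ at $x^*$, and $F$ has *exact center exponent* $\mu\in\mathbb R$ at $x^*$, if respectively
$$\lim_{x\to x^*}\frac{\log\|N(x,x^*)-x^*\|}{\log\|x-x^*\|}=p,\qquad\lim_{x\to x^*}\frac{\log\|F'(x)-F'(x^*)\|}{\log\|x-x^*\|}=\mu.$$
Here $\log0=-\infty$. For $1\le m\le d$, let $\mathcal F(d,m)$ be the class of $C^1$ maps $F:\mathbb R^d\to\mathbb R^d$ with everywhere invertible derivative whose last $d-m$ components are affine.

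If the exact order is $p$, then no Newton sequence with $x_0\ne x^*$ sufficiently near $x^*$ terminates, and each satisfies $\log\|x_{n+1}-x^*\|/\log\|x_n-x^*\|\to p$.

We begin with the obstruction. It needs no Hölder condition.

**Theorem 8.** *Let $F\in\mathcal F(d,m)$. Then, for almost every $x^*$,*
$$\limsup_{x\to x^*}\frac{\log\|N(x,x^*)-x^*\|}{\log\|x-x^*\|}\ge\frac{1+1/m}{1+1/d}, \tag{3.4}$$
$$\limsup_{x\to x^*}\frac{\log\|F'(x)-F'(x^*)\|}{\log\|x-x^*\|}\ge\frac1m. \tag{3.5}$$

*Proof.* Let $G$ consist of the first $m$ components of $F$, so that $\|E_F\|=\|E_G\|$. For $m=d$, (3.4) follows from $E_F(x,x^*)=o(\|x-x^*\|)$. Let $m<d$. The right side of (3.4) equals $1+\frac{d-m}{m(d+1)}$. Fix a rational $\alpha$ with $0<\alpha<\frac{d-m}{m(d+1)}$.

Suppose the upper limit in (3.4) at a point $y$ is less than $1+\alpha$. Since $F'(x)^{-1}$ is locally bounded,
$$\|E_G(x,y)\|\ge\|x-y\|^{1+\alpha} \tag{3.6}$$
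for all $x$ in some ball $U(y,1/j)$. The set of such points $y$ is therefore a countable union of bounded sets $S$, in each of which (3.6) holds for all pairs. We show that each $S$ is null.

Let $0<s<1$, and let $P\subseteq S$ be a maximal set with mutual distances at least $s$. We give each $x\in P$ two labels:

* an $m\times d$ matrix $A$ with $\|G'(x)-A\|\le s^\alpha/4$, from a fixed list of $O(s^{-\alpha md})$ uniformly bounded matrices;
* a vector $u\in\mathbb R^m$ with $\|G(x)-Ax-u\|\le s^{1+\alpha}/4$, from a fixed list of $O(s^{-(1+\alpha)m})$ vectors.

We have the identity
$$E_G(x,y)=(G(y)-Ay)-(G(x)-Ax)+(A-G'(x))(y-x).$$
If distinct $x,y\in P$ had the same labels, it would give $\|E_G(x,y)\|\le\frac34\|x-y\|^{1+\alpha}$, contrary to (3.6). Hence
$$\#P=O(s^{-m-\alpha m(d+1)})=o(s^{-d}).$$
The balls of radius $s$ about the points of $P$ cover $S$, so $S$ is null. Taking the union over $\alpha$ proves (3.4).

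For (3.5), take $0<\alpha<1/m$ and replace (3.6) by $\|G'(x)-G'(y)\|\ge\|x-y\|^\alpha$. The first label alone then separates the points of $P$, so $\#P=O(s^{-\alpha md})=o(s^{-d})$. □

The count for (3.5) is the usual dimension bound for embeddings of the kind studied in [2]. For the converse results we need weights with a variable exponent.

**Lemma 9.** *Let $0<\lambda<1$, let $r\ge1/\lambda$ be an integer, and let $m\le d$. Let $\mu:\mathbb R^d\to[\lambda,1]$ be, on a set $T$, the pointwise limit of a sequence of continuous functions on $\mathbb R^d$. Then there are $r$-admissible systems, with $a_0$ as large as we please, such that for all $\Psi_k,\xi_k$ satisfying (2.6) and (2.7):*

*(a) the map $G$ of Lemma 2 has a $\lambda$-Hölder continuous derivative;*

*(b) if $y\in T$, and for all large $k$ condition (2.9) holds with $\delta=(k+2)^{-4}$ whenever $\|x-y\|\le s_k$, then the operator (2.14) has exact center exponent $\mu(y)$ and exact order $1+\mu(y)$ at $y$.*

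*Proof.* By truncation and smoothing, there are smooth compactly supported functions $\beta_j:\mathbb R^d\to[0,1]$ converging on $T$ to $(\mu-\lambda)/(1-\lambda)$. By inserting zeros at the start and repeating terms, we may assume $\|\nabla\beta_j\|,\|\nabla^2\beta_j\|\le j$. Put
$$\sigma_k=e^{-(k+J)},\qquad a_k=(k+J)^5,\qquad w_0=1,\qquad w_{k+1}=\theta_kw_k,$$
where
$$\theta_k=(a_{k+1}\sigma_k)^{\beta_k}(\sigma_k^\lambda/a_k)^{1-\beta_k}.$$
Take $J\ge2$ so large that $a_ka_{k+1}\le\sigma_k^{\lambda-1}$ and $(k+J)^8\le e^{k+J-1}$ for all $k\ge0$. Then
$$a_{k+1}\sigma_k\le\theta_k\le\sigma_k^\lambda/a_k.$$
This gives (2.5), because $\sigma_k$ decreases and $r\lambda\ge1$.

Condition (2.4) is trivial for $k=0$. For $k\ge1$ and $i=1,2$, it follows from $s_k\le\sigma_{k-1}$ and
$$\|\nabla^i\log w_k\|\le\sum_{j<k}j(j+J)\le(k+J)^3\le(a_ks_k)^{-1}\le(a_ks_k)^{-i}.$$

Since $w_k\le s_k^\lambda$, the first bound in (2.8) gives $\|G'(y)-G'(x)\|\le24K\|y-x\|^\lambda$ for $\|y-x\|\le1$. As $G'$ is bounded, (a) follows.

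In (b), we have $a_k(k+2)^{-4}\to\infty$, so (2.10) applies for large $k$. With (2.8) it gives
$$\log\Delta=\log w_k(y)+O(k)\quad\text{for }s_{k+1}\le\|x-y\|\le s_k.$$
In this range $\log\|x-y\|=\log s_k+O(k)$, and $\log s_k\sim-k^2/2$. Also $\log\theta_k(y)/\log\sigma_k\to\mu(y)$, so $\log w_k(y)/\log s_k\to\mu(y)$ by the Stolz–Cesàro theorem. Therefore $\log\Delta/\log\|x-y\|\to\mu(y)$ for both meanings of $\Delta$. By (2.15), this proves (b). □

We can now state the two main results.

**Theorem 10.** *Let $1\le m\le d$, and let $\mu:\mathbb R^d\to[0,1]$ be measurable. The following are equivalent:*

*(a) $\mu\ge1/m$ almost everywhere;*

*(b) some $F\in\mathcal F(d,m)$ has exact center exponent $\mu(x^*)$ and exact order $1+\mu(x^*)$ at almost every $x^*$.*

*Moreover, if $1/m\le\lambda<1$ and $\mu\ge\lambda$ almost everywhere, then $F$ can be taken of the form (2.14), with $\lambda$-Hölder continuous derivative.*

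*Proof.* By (3.5), (b) implies (a). Assume (a). If $m=1$, use (2.14) with $G(x)=\sqrt{1+\|x\|^2}$, which is smooth and has a positive definite Hessian.

For $m\ge2$ it suffices to prove the last assertion, since $\lambda=1/m$ is allowed there. Changing $\mu$ on a null set, we may assume $\mu\ge\lambda$ everywhere. By Lusin's theorem, Lemma 9 applies with $r=m$ and a set $T$ of full measure.

Let $M_k=(k+2)^2$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\varphi_k$ be the $2M_k$-periodic function with
$$\varphi_k(t)=M_k^{-2}t^2\chi(M_k-|t|)\quad(|t|\le M_k).$$
It is smooth, and $\varphi_k,\varphi_k',\varphi_k''$ are bounded independently of $k$. Let $\xi_k=e_i$, where $1\le i\le m$ and $i\equiv k\pmod m$, and put
$$\Psi_k(x)=\xi_k\sum_{l=1}^d\varphi_k\big(\langle x,e_l\rangle/s_k\big).$$
Then (2.6) and (2.7) hold with $r=m$ and some $K=K(d)$.

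Call $y$ *$k$-bad* if some $\langle y,e_l\rangle/s_k$ lies within distance $2$ of an odd multiple of $M_k$. If $y$ is not $k$-bad, then (2.9) holds with $\delta=2M_k^{-2}\ge(k+2)^{-4}$ whenever $\|x-y\|\le s_k$. In any fixed cube the $k$-bad points have measure $O(M_k^{-1}+s_k)$, which is summable. By the Borel–Cantelli lemma, almost every $y$ is $k$-bad for only finitely many $k$. Lemma 9 now gives (b). □

**Theorem 11.** *Let $3\le m\le d$, $1/(m-1)\le\lambda<1$ and $\mu:\mathbb R^d\to[\lambda,1]$. The following are equivalent:*

*(a) $\mu$ is a pointwise limit of continuous functions;*

*(b) some $F\in\mathcal F(d,m)$ of the form (2.14), with $\lambda$-Hölder continuous derivative, has exact center exponent $\mu(x^*)$ and exact order $1+\mu(x^*)$ at every $x^*$;*

*(c) some $F\in\mathcal F(d,d)$ has exact order $1+\mu(x^*)$ at every $x^*$.*

*Proof.* Assume (a). Apply Lemma 9 with $r=m-1$, $T=\mathbb R^d$ and $a_0\ge720K^2$, and take $K$, $\Psi_k$, $\xi_k$ from Lemma 4. Condition (2.9) then holds at every point with $\delta=1$, and (b) follows. Clearly (b) implies (c).

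Assume (c). The functions
$$p_j(y)=\frac{\log\big(\|N(y+e_1/j,y)-y\|+j^{-3}\big)}{\log(1/j)}\quad(j\ge2)$$
are continuous. They converge pointwise to $1+\mu$, because $1+\mu<3$. This gives (a). □

**Remark 12.** (a) Fix $0<\lambda<1$. By Theorems 8 and 10, for all sufficiently large $d$, the least number of nonlinear equations that allows exact order $1+\lambda$ at almost every solution is $\lceil1/\lambda\rceil$. For instance, order $4/3$ in $\mathbb R^9$ is possible with three nonlinear equations and impossible with two. By Theorem 11, one more equation suffices to obtain this order at every solution.

(b) Two questions are not settled here. For fixed $d$, and with no condition on the center exponent, we only place the threshold between $(1+1/m)/(1+1/d)$ and $1+1/m$. The lower bound gives no information when $m=d$. Also, we do not decide whether $1/(m-1)$ can be replaced by $1/m$ in Theorem 11.

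We turn to the constant $1/(1+\lambda)$ in (3.3). Fix $0<\lambda<1$. Let $\bar\ell(x^*)$ be the least constant for which (3.1) holds on $D$, and put
$$\kappa(x^*)=\liminf_{x\to x^*}\frac{\|N(x,x^*)-x^*\|}{\|x-x^*\|^{1+\lambda}}.$$
By (3.3), $\kappa\le\bar\ell/(1+\lambda)$. In Hilbert space the following smaller constant takes its place at almost every solution.

**Theorem 13.** *(a) Let $X$ be a Hilbert space, and let $F'$ be invertible and $\lambda$-Hölder continuous on $D$. Then, at almost every point $x^*$ of each line segment in $D$,*
$$\kappa(x^*)\le\frac{\bar\ell(x^*)}{\sqrt{2+2\lambda}}.$$

*(b) Let $X=Y$ be a separable infinite-dimensional Hilbert space, and let $D=U(0,1)$. For every $\theta<1$ there is a nonaffine operator as in (a) such that*
$$\|N(x,x^*)-x^*\|\ge\frac{\theta\,\bar\ell(x^*)}{\sqrt{2+2\lambda}}\|x-x^*\|^{1+\lambda}\quad\text{for all }x,x^*\in D.$$

*Proof.* (a) Write the segment as $z(t)=z_0+te$ with $\|e\|=1$, and put
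$$\kappa_e(t)=\liminf_{j\to\infty}j^{1+\lambda}\|N(z(t-1/j),z(t))-z(t)\|\ge\kappa(z(t)).$$
This function is measurable and locally bounded. It suffices to treat an interior Lebesgue point of $\kappa_e^2$, which we take to be $t=0$. Replace $F$ by $F'(z_0)^{-1}F$; this changes neither $N$ nor $\bar\ell$. Put $L=\bar\ell(z_0)$ and
$$\rho(t,t')=\|(F'(z(t))-F'(z(t')))e\|^2\le L^2|t-t'|^{2\lambda}.$$

We have $E_F(z(t),z(t+u))=\int_0^u(F'(z(t+s))-F'(z(t)))e\,ds$. Expanding the square of the norm gives
$$\|E_F(z(t),z(t+u))\|^2=u\int_0^u\rho(t,t+s)\,ds-\iint_{0<s'<s<u}\rho(t+s',t+s)\,ds'\,ds. \tag{3.7}$$
For small $0<u<h$ put
$$\phi(s)=\int_{-u}^{h-u}\rho(t,t+s)\,dt\le hL^2s^{2\lambda}\quad(0\le s\le u).$$
Shifting the interval of integration by at most $u$ changes this integral by at most $L^2u^{1+2\lambda}$. Integrating (3.7), we therefore obtain
$$\begin{aligned}\int_0^h\|E_F(z(t-u),z(t))\|^2dt&\le u\int_0^u\phi(s)\,ds-\int_0^u(u-s)\phi(s)\,ds+L^2u^{3+2\lambda}\\&=\int_0^us\,\phi(s)\,ds+L^2u^{3+2\lambda}\\&\le L^2u^{2+2\lambda}\Big(\frac h{2+2\lambda}+u\Big).\end{aligned}$$
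Take $u=1/j$. Fatou's lemma gives
$$\frac1h\int_0^h\kappa_e(t)^2dt\le\frac{L^2}{2+2\lambda}\max_{0\le t\le h}\|F'(z(t))^{-1}\|^2.$$
Since $F'(z_0)=I$, letting $h\to0$ proves (a).

(b) Let $(e_j)$ be an orthonormal basis of $X$. Let $Z_j$ be the coordinate functions on $\Omega=\mathbb R^{\mathbb N}$ with standard Gaussian measure, and put $W(x)=\sum_j\langle x,e_j\rangle Z_j$. Regard $\mathcal H=L^2((0,\infty)\times\Omega;\mathbb C)$ as a real Hilbert space. With $t\in(0,\infty)$ and a constant $c>0$, define
$$G(x)=c\,t^{-3/2-\lambda}\big(e^{itW(x)}-1-itW(x)\big),\qquad B(x)w=ic\,t^{-1/2-\lambda}\big(e^{itW(x)}-1\big)W(w).$$
By scaling, $\int_0^\infty|e^{it\zeta}-1|^2t^{-1-2\lambda}dt=c_\lambda|\zeta|^{2\lambda}$ for real $\zeta$, where $0<c_\lambda<\infty$. Thus, for $v=y-x\ne0$,
$$\|(B(y)-B(x))w\|^2=c^2c_\lambda\,\mathbf E\big(|W(v)|^{2\lambda}W(w)^2\big).$$
Split $w=w_1+w_2$, with $w_1$ parallel and $w_2$ orthogonal to $v$. Then $W(w_2)$ is independent of $W(v)$, and $\mathbf E|Z_1|^{2+2\lambda}=(1+2\lambda)\mathbf E|Z_1|^{2\lambda}$. So we can choose $c$ to make
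$$\|(B(y)-B(x))w\|^2=\|v\|^{2\lambda}\Big(\|w_1\|^2+\frac{\|w_2\|^2}{1+2\lambda}\Big). \tag{3.8}$$

Since $B(0)=0$, each $B(x):X\to\mathcal H$ is bounded, and $\|B(y)-B(x)\|=\|y-x\|^\lambda$. The identity $G(y)-G(x)=\int_0^1B(x+sv)v\,ds$ holds pointwise, hence in $\mathcal H$, and $G(0)=0$. So $G$ maps $X$ into $\mathcal H$ and $G'=B$.

By (3.8), formula (3.7) applies to $G$ on every line with $\rho(t,t')=|t-t'|^{2\lambda}$. It gives
$$\|E_G(x,y)\|=\frac{\|y-x\|^{1+\lambda}}{\sqrt{2+2\lambda}}\quad\text{for all }x,y.$$
Identify $\mathcal H$ isometrically with $X$, and put $F=I+\varepsilon G$ with $0<\varepsilon<1$. On $D$ we have $\|G'\|\le1$. Hence
$$\bar\ell(x^*)\le\frac\varepsilon{1-\varepsilon},\qquad\|N(x,x^*)-x^*\|\ge\frac\varepsilon{1+\varepsilon}\|E_G(x,x^*)\|.$$
It remains to choose $\varepsilon$ with $(1-\varepsilon)/(1+\varepsilon)\ge\theta$. □

Our last example shows that in Banach space the constant in (3.3) admits no such improvement.

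**Example 14.** Let $X=Y=C[0,1]$ and $D=U(0,1)$. Let $(\alpha,\beta,\gamma)$ be a continuous map of $[0,1]$ onto $[0,1]\times[-1,1]^2$, and define
$$G(x)(s)=\frac1{1+\lambda}\big(\gamma(s)x(\alpha(s))-\beta(s)\big)_+^{1+\lambda}.$$
Then $\|G'(x)-G'(y)\|\le\|x-y\|^\lambda$ and $\|G'(x)\|\le2$ on $D$.

Given distinct $x,y\in D$, choose $s$ so that $|y-x|$ attains its maximum at $\alpha(s)$, $\gamma(s)$ is the sign of $y-x$ there, and $\beta(s)=\gamma(s)x(\alpha(s))$. Both $G(x)$ and $G'(x)(y-x)$ vanish at $s$, so
$$E_G(x,y)(s)=\frac{\|y-x\|^{1+\lambda}}{1+\lambda}.$$
For $F=I+\varepsilon G$ with $0<\varepsilon<1/2$, it follows that
$$\|N(x,x^*)-x^*\|\ge\frac{1-2\varepsilon}{1+2\varepsilon}\cdot\frac{\bar\ell(x^*)}{1+\lambda}\|x-x^*\|^{1+\lambda}\quad\text{for all }x,x^*\in D.$$
Thus one operator nearly attains (3.3) for every solution and every starting point in $D$. For $\lambda=1/2$, the best constant in such a lower bound is $2/3$ in $C[0,1]$ and $1/\sqrt3=0.577\ldots$ in separable infinite-dimensional Hilbert space.
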